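\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\MPC}{\ensuremath{\mathsf{MPC}}}
\newcommand{\AMPC}{\ensuremath{\mathsf{AMPC}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1.}}

\title{Minimum Spanning Forests in Constant Adaptive Rounds:\\ A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \emph{minimum spanning forest} (MSF) and \emph{connectivity} in the \emph{Adaptive Massively Parallel Computation} (\AMPC{}) model. For a simple graph with $n$ vertices and $m$ edges and any constant $0<\epsilon<1$, a theorem of Behnezhad, Dhulipala, Esfandiari, {\L}\k{a}cki, Mirrokni and Schudy solves both problems with high probability in $O(1)$ rounds, with $O(n^\epsilon)$ space per machine and $O(m+n\log^2 n)$ total space.

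We give a short, self-contained proof of this theorem. A single procedure, Prim's search stopped at the first earlier vertex of a random order, builds a shallow forest of pointers. This forest contracts the graph, identifies the edges that can be discarded, and labels the components. The only parallel algorithms that we import are sorting and prefix sums. Repeating one step lowers the total space to $O(m+n\log^{1+\delta}n)$ for any constant $\delta>0$.
\end{abstract}

\section{Introduction}

In the Massively Parallel Computation (\MPC{}) model, machines with little memory exchange messages in synchronous rounds. Following a long path in a graph appears to be slow in this model: with $n^\epsilon$ space per machine, even telling one cycle from two is conjectured to take $\Omega(\log n)$ rounds. The \AMPC{} model~\cite{AMPC} removes this obstacle. It places the output of each round in a hash table, which the machines may read adaptively during the next round.

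The main theorem of Behnezhad et al.~\cite{BDE20} is that this ability suffices to find a minimum spanning forest and the connected components in $O(1)$ rounds and $O(m+n\log^2 n)$ total space. Their algorithm combines several different procedures. It reduces all degrees to three and runs a short Prim search from each vertex. It contracts the result using the forest connectivity algorithm of~\cite{AMPC}, and finishes with the MSF algorithm of~\cite{AMPC}. This uses $O(m\log n)$ space. To reach the final bound, they apply the edge sampling of Karger, Klein and Tarjan~\cite{KKT}, which calls for path maxima in a forest. These are found by tree rooting, Euler tours, lowest common ancestors, range-minimum queries and heavy-light decomposition.

In this paper we show that the Prim searches, together with sorting, can do all of these jobs.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
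\toprule
\textbf{Task} & \textbf{This paper} & \textbf{Behnezhad et al.~\cite{BDE20}}\\
\midrule
Making the first searches cheap & subdivide each edge & ternarization\\
Bounding their total cost & an exponential moment & ternary treaps\\
Contraction, component labels & follow the pointers & forest connectivity~\cite{AMPC}\\
Solving the contracted graph & the same search again & MSF algorithm of~\cite{AMPC}\\
Testing edges against a sample & the same pointers, sorting & Euler tours, LCA, RMQ,\\
 & & heavy-light decomposition\\
\bottomrule
\end{tabular}
\caption{The two proofs of Theorem~\ref{thm:main}. Both use the sampling lemma of~\cite{KKT}.}\label{tab:compare}
\end{table}

\subsection{Our Contribution}

We reprove the theorem of~\cite{BDE20} with the same guarantees (Theorem~\ref{thm:main}). No earlier \AMPC{} graph algorithm is used as a black box. Table~\ref{tab:compare} compares the two proofs. We do not revisit the separate results of~\cite{BDE20} on matchings.

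\para{One search, one data structure}
As in~\cite{BDE20}, we order the vertices at random and stop the search from $v$ when it meets an earlier vertex $p(v)$. We then keep only $p(v)$ and the largest weight $b(v)$ that the search used. The resulting pointers describe connectivity below \emph{every} weight threshold $t$. Indeed, following pointers from $v$ for as long as $b<t$ leads to the earliest vertex that $v$ can reach by edges lighter than $t$. Each chain of pointers has length $O(\log n)$ with high probability, so a machine can simply walk along it.

\para{The algorithm is a filter applied twice}
Sample some edges, build the pointers of the sample, and delete each edge whose endpoints are joined by lighter sampled edges. With sampling rate about $1/\log n$, this leaves $O(n\log n)$ edges. A second application, with rate $1$, leaves exactly the MSF. A constant number of intermediate rates improves the total space to $O(m+n\log^{1+\delta}n)$ for any constant $\delta>0$ (Corollary~\ref{cor:space}).

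\section{Model}\label{sec:model}

The input is a simple undirected graph $G=(V,E,w)$ with $n$ vertices and $m$ edges, whose weights occupy $O(1)$ words each. We break ties by edge index, so we may assume that the weights are distinct and the MSF is unique.

In the \AMPC{} model~\cite{AMPC} there are $P$ machines with space $S=\Theta(n^\epsilon)$ each, where $0<\epsilon<1$ is a constant. The \emph{total space} is $T=SP$. In one round a machine makes $O(S)$ adaptive \emph{queries} to the hash table written in the previous round, and $O(S)$ \emph{writes} to a new table. Entries have $O(1)$ words, and the first table holds the input. Data needed later is copied forward.

Throughout, $n$ refers to the original input and is sufficiently large, $P$ is at most polynomial in $n$, and $\log$ has base two. \emph{With high probability} (w.h.p.) means with probability $1-O(n^{-c})$ for any prescribed constant $c$. Hidden constants may depend on $c$ and $\epsilon$.

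\para{Sorting}
An \AMPC{} algorithm can simulate an \MPC{} algorithm by storing each message under the name of its recipient. We may therefore use the following standard \MPC{} result.

\begin{proposition}[\cite{GSZ}]\label{prop:sort}
A list of $L\le n^{O(1)}$ records of $O(1)$ words each can be sorted, and the prefix sums of $L$ numbers can be computed, in $O(1/\epsilon)$ rounds and $O(L+n)$ total space w.h.p.
\end{proposition}

Sorting lets us remove parallel edges and build adjacency lists ordered by weight. Sorting by random $O(\log n)$-bit keys, which are distinct w.h.p., gives a uniformly random order. We can also answer a batch of \emph{successor queries}, each asking for the record with the least key that is at least a given value. To do so, sort the queries together with the records, placing queries first in case of ties. A prefix sum then tells each query the index of its answer in the sorted list of records.

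\para{Load balancing}
The \emph{cost} of a task is the number of queries, writes and words of memory that it uses.

\begin{lemma}\label{lem:load}
Consider tasks with fixed costs that lie in $[1,S/\log n]$ and sum to $O(T)$. If each task is given to an independent, uniformly random machine, then w.h.p.\ every machine has load $O(S)$.
\end{lemma}
\begin{proof}
In units of $S/\log n$, the load of a machine is a sum of independent $[0,1]$ variables with expectation $O(\log n)$. Apply a Chernoff bound and a union bound over the machines.
\end{proof}

\section{Connectivity \& Minimum Spanning Forest}\label{sec:msf}

This section proves the following theorem, which is Theorem~1 of~\cite{BDE20}. Two short probability calculations are deferred to Appendix~\ref{apx:proofs}.

\begin{theorem}\label{thm:main}
For every constant $0<\epsilon<1$, an \AMPC{} algorithm with $O(n^\epsilon)$ space per machine finds the minimum spanning forest and the connected components of $G$ in $O(1)$ rounds and $O(m+n\log^2 n)$ total space, w.h.p.
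\end{theorem}

We first show how to build the pointers of a graph with a logarithmic overhead in space. In Section~\ref{sec:filter} we apply this construction to sparse subgraphs of $G$.

\subsection{Building the Pointers}

Let $H$ be a weighted graph whose vertices are linearly ordered. Its weights need not be distinct. For $t\in\mathbb{R}\cup\{\infty\}$, a \emph{$t$-component} of $H$ is a connected component of the spanning subgraph formed by the edges of weight strictly less than $t$. Its \emph{leader} is its earliest vertex.

\begin{definition}\label{def:valid}
A \emph{pointer} at $v$ consists of a value $b(v)\in\mathbb{R}\cup\{\infty\}$ and, if $b(v)<\infty$, a vertex $p(v)$ earlier than $v$. It is \emph{valid in $H$} if, for every $t$,
\begin{enumerate}
\item[(a)] $b(v)<t$ implies that $p(v)$ lies in the $t$-component of $v$, and
\item[(b)] $b(v)\ge t$ implies that $v$ is the leader of its $t$-component.
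\end{enumerate}
The \emph{chain} of $v$ is the sequence $v,p(v),p(p(v)),\ldots$, continued for as long as it is defined.
\end{definition}

\para{Searching}
Prim's algorithm grows a tree from $v$ by repeatedly adding a lightest edge that leaves the tree. We break ties by fixed vertex names, without reference to the order. The \emph{search from $v$} stops as soon as it adds a vertex earlier than $v$. This vertex is $p(v)$, and $b(v)$ is the largest weight in the final tree. If the search exhausts the component of $v$ without meeting an earlier vertex, then $b(v)=\infty$.

\begin{lemma}\label{lem:search}
The search from $v$ in $H$ produces a pointer that is valid in $H$.
\end{lemma}
\begin{proof}
If $b(v)<t$, the tree joins $v$ to $p(v)$ by edges lighter than $t$. If $b(v)\ge t$, then at some moment the search is about to add an edge of weight at least $t$, or has no edge left to add. At that moment no edge lighter than $t$ leaves the tree. So the tree contains the whole $t$-component of $v$, and it contains no vertex earlier than $v$.
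\end{proof}

\para{Contracting}
The searches from very early vertices may be too long for one machine, so we run them after contracting the later vertices. Let $R$ be a prefix of the order, and suppose that every vertex outside $R$ has a valid pointer. Let $r(v)$ be the first vertex on the chain of $v$ that belongs to $R$, if there is one. In particular $r(v)=v$ for $v\in R$. The \emph{contraction of $H$ onto $R$} has vertex set $R$, and replaces each edge $uv$ by an edge $r(u)r(v)$ of the same weight. We drop loops and edges with an undefined endpoint, and keep one lightest edge from each set of parallel edges.

\begin{lemma}\label{lem:contract}
Let $H'$ be the contraction of $H$ onto $R$. For every $t$, two vertices of $R$ share a $t$-component in $H'$ if and only if they share one in $H$. Hence a pointer that is valid in $H'$ is valid in $H$.
\end{lemma}
\begin{proof}
Let $C$ be a $t$-component of $H$ with leader $\ell$. Each $v\in C\setminus R$ other than $\ell$ has $b(v)<t$ by (b), and so $p(v)\in C$ by (a). Thus a chain starting in $C$ stays in $C$ until it reaches $R$ or $\ell$.

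If $\ell\notin R$, then $C$ is disjoint from the prefix $R$, and all these chains pass through $\ell$. So $r$ is constant or undefined on $C$, and all edges inside $C$ are dropped. If $\ell\in R$, then $r$ maps $C$ into $C\cap R$. It follows that every edge of $H'$ lighter than $t$ has both ends in the same $t$-component of $H$. Conversely, a path of edges lighter than $t$ between two vertices of $R$ lies in a component of the second kind, and $r$ maps it to a walk of such edges between the same vertices.

The last claim follows because $C$ and $C\cap R$ have the same earliest vertex whenever $C\cap R\neq\emptyset$.
\end{proof}

Algorithm~\ref{alg:pointers} alternates these two steps. It starts by subdividing the edges, which makes every subgraph sparse and does not affect which original vertices share a $t$-component.

\begin{algorithm}[ht]
\caption{\textsc{Pointers}$(H)$, for a simple weighted graph $H$ on $V$ with $h$ edges}\label{alg:pointers}
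\begin{algorithmic}[1]
\State Form $H_0$ by placing a new vertex on each edge of $H$. Both halves inherit the weight.
\State Let $v_1,\ldots,v_N$ be the $N=n+h$ vertices of $H_0$ in uniformly random order.
\State Set $k=\lceil n^{\epsilon/4}\rceil$, $N_0=N$, and $N_j=\lfloor N/k^{j+2}\rfloor$ for $j\ge1$.
\For{phase $j=1,2,\ldots$, as long as $N_{j-1}>0$,}
  \State For all $N_j<i\le N_{j-1}$ in parallel, set the pointer of $v_i$ by a search in $H_{j-1}$.
  \State Let $H_j$ be the contraction of $H_{j-1}$ onto $\{v_1,\ldots,v_{N_j}\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The search from $v_i$ needs to know which vertices precede $v_i$, but not their relative order. Likewise, a contraction does not use the order within $R$. By induction over the phases,
\begin{equation}\label{eq:suffix}
\begin{gathered}
\text{the pointer of $v_i$ is determined by $v_i,\ldots,v_N$, and}\\
\text{the graph $H_j$ is determined by $v_{N_j+1},\ldots,v_N$.}
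\end{gathered}
\end{equation}
In particular, once we condition on $v_{N_j+1},\ldots,v_N$, the graph $H_j$ is fixed and its vertices are still in uniformly random order. The following lemma therefore applies in every phase.

\begin{lemma}\label{lem:length}
Fix a weighted graph with $M\le n^2$ vertices, and let $v_1,\ldots,v_M$ be a uniformly random order of them. Let $X_i$ be the number of vertices later than $v_i$ that the search from $v_i$ visits. Then w.h.p.\ $X_i=O((M/i)\log n)$ for all $i$, and $\sum_i X_i=O(M\log n)$.
\end{lemma}

Informally, each step of the search from $v_i$ ends it with probability at least about $i/M$, and $\sum_i M/i=O(M\log n)$. A second harmonic sum bounds the chains: by~\eqref{eq:suffix}, the vertex $v_i$ lies on the chain of a given vertex with probability at most $1/i$.

\begin{lemma}\label{lem:depth}
W.h.p., every chain produced by Algorithm~\ref{alg:pointers} has $O(\log n)$ vertices.
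\end{lemma}

Both lemmas are proved in Appendix~\ref{apx:proofs}. They give the cost of the construction.

\begin{lemma}\label{lem:pointers}
Algorithm~\ref{alg:pointers} gives every vertex of $H_0$ a pointer that is valid in $H_0$. W.h.p.\ it takes $O(1)$ rounds and $O(N\log n)$ total space.
\end{lemma}
\begin{proof}
A pointer set in phase $j$ is valid in $H_{j-1}$ by Lemma~\ref{lem:search}, and hence in $H_0$ by Lemma~\ref{lem:contract}. Since $N\le n^2$, there are at most $8/\epsilon$ phases.

To implement a search, keep a cursor in the sorted adjacency list of each visited vertex. Repeatedly take the lightest edge under a cursor, advance that cursor, and add the edge if its other end is new. If $U$ is the final set of visited vertices, then every entry passed by a cursor is an edge inside $U$. So the cost is $O(|U|+e(U))$, where $e(U)$ counts these edges. For the search from $v_i$ we have $|U|\le X_i+2$, and we apply Lemma~\ref{lem:length} with $M=N_{j-1}$.
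\begin{itemize}
\item In phase $1$, every edge has an endpoint of degree two, so $e(U)\le2|U|$. Also $M/i<k^3$. Each search costs $O(k^3\log n)$, and together they cost $O(N\log n)$.
\item In a later phase, the graph is simple, so $e(U)\le|U|^2$. Also $M/i<k$. Each search costs $O(k^2\log^2 n)$. There are at most $N/k^3$ searches, so together they cost $O(N)$.
\end{itemize}
Since $k^3\log n=o(S/\log n)$, Lemma~\ref{lem:load} runs all the searches of a phase in one round.

To contract, we find each $r(v)$ by walking along the chain of $v$. By Lemmas~\ref{lem:depth} and~\ref{lem:load}, this takes one round and $O(N\log n)$ space. We then relabel the at most $2N$ edges and sort them.
\end{proof}

\subsection{Filtering the Edges}\label{sec:filter}

Deciding whether two vertices share a $t$-component now amounts to walking along two chains. Doing this separately for each edge of $G$ would cost $O(m\log n)$. Instead we walk along each chain once, and then sort.

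\begin{lemma}\label{lem:labels}
Suppose we are given a simple weighted graph $H$ on $V$ with $h$ edges, and $Q$ pairs $(v,t)$ with $v\in V$ and $t\in\mathbb{R}\cup\{\infty\}$. W.h.p., in $O(1)$ rounds and $O(Q+(n+h)\log n)$ total space, we can label the pairs so that $(u,t)$ and $(v,t)$ get the same label exactly when $u$ and $v$ share a $t$-component of $H$.
\end{lemma}
\begin{proof}
Run Algorithm~\ref{alg:pointers}. The label of $(v,t)$ is the first vertex $x$ on the chain of $v$ with $b(x)\ge t$. It exists because the chain ends with the value $\infty$. By (a), $x$ lies in the $t$-component of $v$ in $H_0$, and by (b) it is the leader. So the labels have the required property.

To compute them, walk along the chain of each $v\in V$. Whenever $b(x)$ is larger than all preceding values on the chain, starting with $x=v$, write a record with key $(v,b(x))$ and content $x$. By Lemmas~\ref{lem:depth} and~\ref{lem:load}, this takes one round and produces $O(n\log n)$ records. The first $x$ with $b(x)\ge t$ is recorded, and its key is the lexicographic successor of $(v,t)$. One batch of successor queries therefore finds all the labels.
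\end{proof}

Algorithm~\ref{alg:filter} is the sampling step of Karger, Klein and Tarjan~\cite{KKT}, implemented with these labels. The size bound in the next lemma and its proof are theirs.

\begin{algorithm}[ht]
\caption{\textsc{Filter}$(G,s)$, for a positive integer $s$}\label{alg:filter}
\begin{algorithmic}[1]
\State Form a graph $H$ on $V$ by taking each edge of $G$ independently with probability $1/s$.
\State Apply Lemma~\ref{lem:labels} to $H$ and the pairs $(u,w(e))$, $(v,w(e))$ for all edges $e=uv$ of $G$.
\State \Return the graph on $V$ that keeps the edges of $G$ whose two labels differ.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:filter}
The output of \textsc{Filter}$(G,s)$ has the same MSF and the same components as $G$, and w.h.p.\ it has fewer than $2ns$ edges. If $s=1$, the output is the MSF of $G$.
\end{lemma}
\begin{proof}
By Kruskal's rule, an edge lies outside the MSF exactly when lighter edges of $G$ connect its endpoints. The filter deletes an edge exactly when lighter edges of $H$ connect its endpoints. So it never deletes an MSF edge, and if $H=G$ it deletes all the others.

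For the size bound, go through the edges by increasing weight, and toss the sampling coin of each edge when it is reached. Whether an edge is kept is known before its coin is tossed. We may therefore take the coins of the kept edges, in turn, from a separate infinite sequence of independent coins. Each kept edge that is sampled joins two components of the part of $H$ built so far, which can happen at most $n-1$ times. If $2ns$ edges are kept, then the first $2ns$ coins of the sequence have fewer than $n$ successes. Their expected number of successes is $2n$, so by a Chernoff bound this has probability at most $e^{-n/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute
\[
G'=\textsc{Filter}(G,\lceil\log n\rceil)\qquad\text{and}\qquad F=\textsc{Filter}(G',1).
\]
By Lemma~\ref{lem:filter}, $F$ is the MSF of $G$. In the second call we also label the $n$ pairs $(v,\infty)$. These labels identify the components of $G'$, which are those of $G$.

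By a Chernoff bound, the sample in the first call has $O(n+m/\log n)$ edges w.h.p. By Lemma~\ref{lem:filter}, the sample in the second call has $O(n\log n)$ edges w.h.p. Each call labels $O(m+n)$ pairs. By Lemma~\ref{lem:labels}, the two calls take $O(1)$ rounds, and their total space is $O(m+n\log n)$ and $O(m+n\log^2n)$ respectively. A union bound over the $O(1)$ high-probability events used completes the proof.
\end{proof}

Raising the sampling rate more gradually saves space.

\begin{corollary}\label{cor:space}
For every constant $\delta>0$, Theorem~\ref{thm:main} holds with total space $O(m+n\log^{1+\delta}n)$. The constant number of rounds now also depends on $\delta$.
\end{corollary}
\begin{proof}
Let $\lambda=\lceil\log^\delta n\rceil$ and $d=\lceil1/\delta\rceil$. Apply \textsc{Filter} successively with $s=\lambda^d,\lambda^{d-1},\ldots,1$, and label the components in the last call. Since $\lambda^d\ge\log n$, the first sample has $O(n+m/\log n)$ edges w.h.p. A later call with parameter $s$ receives fewer than $2ns\lambda$ edges and samples $O(n\lambda)$ of them, w.h.p. By Lemma~\ref{lem:labels}, every call uses $O(m+n\lambda\log n)$ space.
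\end{proof}

\section{Related Work}

\para{Adaptive Massively Parallel Algorithms}
The paper that introduced the model~\cite{AMPC} solves connectivity and MSF in $O(\log\log_{T/n}n)$ rounds. The closest work to ours is~\cite{BDE20}. From it we take the rule of stopping Prim's search at an earlier vertex, the idea of making the graph locally sparse before the first search, and the use of~\cite{KKT} at rate $1/\log n$. Alternating short Prim searches with contractions goes back to Fredman and Tarjan~\cite{FT}. Repeated sampling and discarding, as in Corollary~\ref{cor:space}, is a familiar \MPC{} technique~\cite{LMSV}.

For connectivity alone, Latypov, {\L}\k{a}cki, Maus and Uitto~\cite{LLMU} obtain $2^{O(i)}$ rounds with $O(m+n\log^{(i)}n)$ expected total space per round, where $\log^{(i)}$ is the $i$-fold logarithm. That space bound is smaller than ours. It holds in expectation and is not stated for MSF, so it does not imply Theorem~\ref{thm:main}.

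\para{The Cost of the Searches}
In the arXiv version of~\cite{BDE20}, the total cost of the searches is derived from Lemma~A.1, which asserts that the random ``ternary treap'' of a tree of maximum degree three has height $O(\log n)$ w.h.p. This does not hold for all such trees. In that treap, $u$ is an ancestor of $v$ exactly when $u$ is the earliest vertex on the tree path between them. In a complete binary tree this has probability $\Omega(1/\log n)$ for each $u$, so the expected depth of $v$ is $\Omega(n/\log n)$. The query bound derived there is nevertheless correct, since it follows from our Lemma~\ref{lem:length}.

\para{Pointer Forests}
Describing all threshold components by one weighted forest is a known idea. Our pointers are essentially the triplet merge trees of Smirnov and Morozov~\cite{SM}, taken with a random vertex order. Ding, Gu and Sun~\cite{DGS} and Bicsi and Bud\u{a}u~\cite{BB} maintain related trees, which preserve bottleneck distances, under edge insertions. The records in Lemma~\ref{lem:labels} correspond to Cohen's least-element lists~\cite{Cohen} for the bottleneck distance. Lemma~\ref{lem:depth} is a backwards analysis~\cite{Seidel}, and resembles the depth bound for union-find with randomized linking~\cite{GKLT}. What we add is the observation that the searches of~\cite{BDE20} produce such a forest, and that it can replace the other graph subroutines used there.

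\section{Conclusion and Open Problems}

We have derived the constant-round \AMPC{} bounds for MSF and connectivity from one search procedure and sorting. We did not optimize the dependence on $\epsilon$. Our proof of Theorem~\ref{thm:main} gives $O(1/\epsilon^2)$ rounds, whereas~\cite{BDE20} states $O((1/\epsilon)\log(1/\epsilon))$ rounds for its $O(m\log n)$-space subroutine. Our argument also leaves open the question raised in~\cite{BDE20} of whether $O(1)$ rounds are possible with linear total space on sparse graphs.

\begin{thebibliography}{99}\small

\bibitem{AMPC}
S.~Behnezhad, L.~Dhulipala, H.~Esfandiari, J.~{\L}\k{a}cki, V.~Mirrokni, and W.~Schudy.
Massively parallel computation via remote memory access. In \emph{SPAA}, 2019. arXiv:1905.07533.

\bibitem{BDE20}
S.~Behnezhad, L.~Dhulipala, H.~Esfandiari, J.~{\L}\k{a}cki, V.~Mirrokni, and W.~Schudy.
Parallel graph algorithms in constant adaptive rounds: Theory meets practice. \emph{PVLDB}, 13(13):3588--3602, 2020. arXiv:2009.11552.

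\bibitem{BB}
L.~Bicsi and A.~Bud\u{a}u. Incremental minimum spanning trees on a napkin. arXiv:2611.05713, 2026.

\bibitem{Cohen}
E.~Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. Syst. Sci.}, 55(3):441--453, 1997.

\bibitem{DGS}
X.~Ding, Y.~Gu, and Y.~Sun. New algorithms for incremental minimum spanning trees and temporal graph applications. arXiv:2504.04619, 2025.

\bibitem{FT}
M.~L. Fredman and R.~E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. \emph{J. ACM}, 34(3):596--615, 1987.

\bibitem{GKLT}
A.~Goel, S.~Khanna, D.~H. Larkin, and R.~E. Tarjan. Disjoint set union with randomized linking. In \emph{SODA}, 2014.

\bibitem{GSZ}
M.~T. Goodrich, N.~Sitchinava, and Q.~Zhang. Sorting, searching, and simulation in the MapReduce framework. In \emph{ISAAC}, 2011.

\bibitem{KKT}
D.~R. Karger, P.~N. Klein, and R.~E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. \emph{J. ACM}, 42(2):321--328, 1995.

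\bibitem{LMSV}
S.~Lattanzi, B.~Moseley, S.~Suri, and S.~Vassilvitskii. Filtering: a method for solving graph problems in MapReduce. In \emph{SPAA}, 2011.

\bibitem{LLMU}
R.~Latypov, J.~{\L}\k{a}cki, Y.~Maus, and J.~Uitto. Adaptive massively parallel connectivity in optimal space. In \emph{SPAA}, 2023. arXiv:2302.04033.

\bibitem{Seidel}
R.~Seidel. Backwards analysis of randomized geometric algorithms. In \emph{New Trends in Discrete and Computational Geometry}. Springer, 1993.

\bibitem{SM}
D.~Smirnov and D.~Morozov. Triplet merge trees. In \emph{Topological Methods in Data Analysis and Visualization V}. Springer, 2020.

\end{thebibliography}

\appendix
\section{Deferred Proofs from Section~\ref{sec:msf}}\label{apx:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:length}]
We claim that for $0\le a<i\le M$ and all $x\ge0$,
\begin{equation}\label{eq:tail}
\Pr[X_i\ge x\mid v_1,\ldots,v_a]\le e^{-x(i-1-a)/M}.
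\end{equation}
Since $X_i$ is an integer, it suffices to treat positive integers $x$. Condition also on $v_i$. This fixes the set $L$ of the first $x$ vertices that Prim's algorithm would add from $v_i$ if it were never stopped. (If it adds fewer, then $X_i<x$.) The event $X_i\ge x$ requires all of $v_1,\ldots,v_{i-1}$ to miss $L$. Reveal $v_{a+1},\ldots,v_{i-1}$ one at a time. As long as $L$ has been missed, the next vertex falls in $L$ with probability at least $x/M$. This proves~\eqref{eq:tail}.

Taking $a=0$ and a union bound gives $X_i=O((M/i)\log n)$ for all $i\ge2$ w.h.p., and $X_1\le M$ always.

For the sum, set $X_i=0$ for $i>M$. For each $a\in\{1,2,4,\ldots\}$ with $2a<M$, let $Z_a=\sum_{2a<i\le4a}X_i$. There are at most $\log M$ such blocks, and they cover every term except $X_1+X_2\le2M$. For a term of $Z_a$ we have $i-1-a\ge a$. So by~\eqref{eq:tail}, given $v_1,\ldots,v_a$, the variable $Y_i=aX_i/M$ is stochastically dominated by an exponential variable of mean $1$. Hence $e^{Y_i/2}$ has conditional expectation at most $2$. Now $Z_a/(4M)$ is the average of the $2a$ numbers $Y_i/2$, so by convexity
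\[
\E\bigl[e^{Z_a/(4M)}\bigm| v_1,\ldots,v_a\bigr]\le2 .
\]
In a fixed graph, $X_i$ is determined by $v_1,\ldots,v_i$. Thus $Z_{a/4},Z_{a/16},\ldots$ are determined by $v_1,\ldots,v_a$. Let $Z$ be either $Z_1+Z_4+Z_{16}+\cdots$ or $Z_2+Z_8+Z_{32}+\cdots$. Applying the last inequality to the blocks of $Z$, from the largest down, gives
\[
\E\bigl[e^{Z/(4M)}\bigr]\le2^{\log M}\le n^2 .
\]
By Markov's inequality, $Z\le4(c+2)M\ln n$ with probability at least $1-n^{-c}$. Adding the two choices of $Z$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
Fix a vertex $u$ of $H_0$, and let $I_i$ indicate that $v_i$ lies on the chain of $u$. Condition on $v_{i+1},\ldots,v_N$. By~\eqref{eq:suffix}, this fixes their pointers, and hence $I_{i+1},\ldots,I_N$. It also fixes the first vertex $x$ of the chain that lies among the remaining $i$ vertices, if there is one. Chains only move to earlier vertices, and $v_i$ is the latest of the remaining vertices. So $I_i=1$ only if $v_i=x$. As $v_i$ is uniform among the remaining vertices, $\E[2^{I_i}\mid v_{i+1},\ldots,v_N]\le1+1/i$. Therefore
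\[
\E\bigl[2^{I_1+\cdots+I_N}\bigr]\le\prod_{i=1}^N\Bigl(1+\frac1i\Bigr)=N+1 .
\]
By Markov's inequality and a union bound over $u$, some chain has more than $(c+5)\log n$ vertices with probability at most $N(N+1)n^{-c-5}\le n^{-c}$.
\end{proof}

\end{document}
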